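# PRIVACY AMPLIFICATION UNDER SUPERVISION: EVERY NON-EXPANSIVE ITERATION CAN BE MONITORED AT THE COST OF A COUNTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Privacy amplification by iteration needs the intermediate iterates to stay secret, whereas the participants in a learning process want to watch it. We show that watching is almost free. Consider any sequence of non-expansive maps on a Hilbert space, in which one user changes the maps by a total of at most $s$. At a fixed Rényi privacy level, we answer $k$ adaptively chosen linear queries about the *noise-free* trajectory with maximum error $O(s\log^{3/2}k)$. A variant has root-mean-square error $O(s\log k)$. Both bounds are optimal, and neither depends on the dimension, the diameter, or the number of iterations. They match the errors of the binary tree mechanism for a single counter, while composition gives $s\sqrt k$. As consequences, the exactly feasible iterates of the projected alternating direction method, and whole validation curves of linear and kernel models, can be published with polylogarithmic overhead and the same protection for every user.

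## 1 INTRODUCTION

Many learning algorithms repeat a non-expansive update

$$x_t=\mathcal T_t(x_{t-1}),\qquad t=1,2,\dots \tag{1}$$

Examples are proximal steps and projected gradient steps on smooth convex losses. Feldman et al. (2018) showed that if noise is added at every step and only the last iterate is revealed, then later noise protects earlier users. Cyffers et al. (2023) and Chan et al. (2024) carried this idea to the joint model

$$\min_{x,y}\ F(x)+g(y)\quad s.t.\ \ Ax+By=c\in\mathbb R^m, \tag{2}$$

where $F$ is private and $g$ is public.

Our starting point is the Projected Alternating Direction Method (PADM; Anonymous). It keeps each iterate exactly feasible, puts its noise on $Ax$ rather than on $x$, and aims to let users supervise the objective during the run.

**Supervision conflicts with amplification by iteration.** The amplified guarantee of PADM concerns the last iterate. Against someone who sees the intermediate iterates, only its one-step guarantee remains. Each step must then add enough noise to hide one user, and over $n$ steps this noise can accumulate to $\sqrt n$ times the influence of a user.

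When all the maps are translations, (1) is a running sum, and the binary tree mechanism reduces $\sqrt n$ to a power of $\log n$. We ask whether the same holds for every non-expansive iteration, however large the unobserved part of its state.

Isotropic noise does not achieve this. The non-expansive map $x\mapsto\|x\|e_1$ moves the noise of all $p$ coordinates into one coordinate. An adaptive supervisor can likewise align a query with the noise. Either way the error can grow to $\sqrt p$.

**We answer the question affirmatively, with a cascade of projections that adds noise only along the queried directions.** Our contributions are as follows.

**1.** The cascade answers $k$ adaptive linear queries on any non-expansive trajectory with maximum error $O(s\log^{3/2}k)$, or root-mean-square error $O(s\log k)$ (Theorem 3.4). It needs no strict contraction, smoothness, or bounded domain.

**2.** Both rates are optimal (Theorem 3.5). Under pure privacy, or with general convex queries under concentrated privacy, the error must grow as $\sqrt k$ (Proposition 3.1).

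**3.** All iterates of PADM can be published, exactly feasible and close to the noise-free run. For online problems of the form (2), the regret depends on $m$ and not on the dimension of $x$ (Section 4).

## 2 PRELIMINARIES AND RELATED WORKS

### 2.1 DIFFERENTIAL PRIVACY

Write $\mathcal D\sim\mathcal D'$ when two data sets differ in one record. Let $P,P'$ be the corresponding laws of everything a mechanism publishes.

**Definition 1** (Dwork et al., 2006; Mironov, 2017)**.** A mechanism is $(\epsilon,\vartheta)$-DP if $P(S)\le e^\epsilon P'(S)+\vartheta$ for all neighbors and all events $S$. For $\alpha>1$, it is $(\alpha,\epsilon)$-RDP if, for all neighbors,

$$D_\alpha(P\|P'):=\frac1{\alpha-1}\ln\int (dP)^\alpha(dP')^{1-\alpha}\le\epsilon .$$

It is $\rho$-zCDP if it is $(\alpha,\alpha\rho)$-RDP for every $\alpha>1$.

We use two standard facts. First, $(\alpha,\epsilon)$-RDP implies $(\epsilon+\frac{\ln(1/\vartheta)}{\alpha-1},\vartheta)$-DP (Mironov, 2017). Second, for data sets differing in $N$ records, the KL divergence is at most $N\epsilon$ under $(\epsilon,0)$-DP and at most $N^2\rho$ under $\rho$-zCDP (Bun & Steinke, 2016).

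### 2.2 CONTINUAL RELEASE AND ADAPTIVE QUERIES

The binary tree mechanism releases running sums with polylogarithmic error (Dwork et al., 2010; Chan et al., 2011). With Gaussian noise, its mean-square error has the optimal order (Henzinger et al., 2023). Correlated-noise optimizers build on it (Kairouz et al., 2021; Denisov et al., 2022). Their accuracy comes from cancellation in sums, which a nonlinear map need not respect. Some nonlinear statistics require polynomial error under continual release (Jain et al., 2023).

Le Ny & Pappas (2014) calibrate noise to the $\ell_2$ gain of a dynamical system, and Le Ny (2020) treats strictly contractive nonlinear observers. Without strict contraction the gain can be $\sqrt k$. Zhang et al. (2022) and Lowy & Liu (2025) leave an inner variable unperturbed, using strong convexity or concavity of a (regularized) inner problem.

Table 1 lists the closest bounds we know. Our result improves on them even when the state never moves.

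Table 1: Error for $k$ unit linear queries in dimension $p$, in units of $s/\epsilon$ and without logarithmic factors.

| Method | Dynamics | Queries | Error |
|---|---|---|---|
| Stability and composition (cf. Dwork & Feldman, 2018) | non-expansive | adaptive | $\sqrt k$ |
| Gaussian binary tree | translations | fixed in advance | $1$ |
| Gaussian binary tree | translations | adaptive | $\sqrt p$ |
| Gaussian mechanism with answer noise (Russo & Zou, 2016) | static | adaptive | $k^{1/4}$ |
| Iterative construction (Hardt & Rothblum, 2010; Gupta et al., 2012) | static, norm at most $R$ | adaptive | $\sqrt{\epsilon R/s}$ |
| **This paper** | **non-expansive** | **adaptive** | $\mathbf 1$ |

Several ingredients are borrowed. Geometrically spaced levels come from the binary tree. Paying only when a test fires comes from the sparse vector technique (Dwork et al., 2009; Cohen & Lyu, 2023). Counting corrections by a potential comes from iterative constructions, and our pathwise Rényi accounting resembles that of Feldman & Zrnic (2021). A recursion of estimators and correctors also appears in robust streaming (Gribelyuk et al., 2026).

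What we add is a hierarchy of copies in which each measurement is paid for by the projection that follows it.

## 3 METHODOLOGY

### 3.1 SUPERVISED NON-EXPANSIVE ITERATION

Let $\mathcal H$ be a real separable Hilbert space, and let $x_0\in\mathcal H$ be public. In round $t=1,\dots,k$:

- A map $\mathcal T_t:\mathcal H\to\mathcal H$ is determined by the data set and the earlier answers. The noise-free state becomes $x_t=\mathcal T_t(x_{t-1})$.
- A supervisor chooses a unit vector $a_t$ as a function of the earlier answers.
- The mechanism, which can evaluate $\mathcal T_t$, publishes an answer $v_t$. Its error is $E_t:=v_t-\langle a_t,x_t\rangle$.

All dependences are measurable. A randomized supervisor is handled by conditioning on its coins. Our guarantees hold for every pair of data set and supervisor, so they cover a supervisor who knows the data.

**Condition 1.** *Every $\mathcal T_t$ is non-expansive: $\|\mathcal T_t(x)-\mathcal T_t(x')\|\le\|x-x'\|$.*

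**Condition 2** (Total Sensitivity)**.** *For all $\mathcal D\sim\mathcal D'$ and every sequence of answers, the corresponding maps satisfy*

$$\sum_{t=1}^k\ \sup_{x\in\mathcal H}\|\mathcal T_t(x)-\mathcal T'_t(x)\|\le s .$$

A map $\mathcal T_t$ may be the identity or a composition of many updates. Thus $k$ counts queries, not iterations, and a user may take part many times.

### 3.2 THE PROJECTION CASCADE

The mechanism keeps $J+1$ secret copies of the state. When level $j$ *fires*, it takes a noisy reading of copy $j$ and makes copies $0,\dots,j$ agree exactly with that reading.

---

**Algorithm 1:** Projection Cascade

**Input:** Top level $J$ and noise scale $\sigma$. Set $z_0=\dots=z_J=x_0$.

In each round $t$:

1. Replace every $z_j$ by $\mathcal T_t(z_j)$.
2. For $j=0,1,\dots,J$ in order, decide whether level $j$ fires. Level $0$ always fires. If level $j$ fires, draw a fresh $\xi\sim\mathcal N(0,\sigma^2)$ and set
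$$v\leftarrow\langle a_t,z_j\rangle+\xi,\qquad\text{then}\qquad z_i\leftarrow z_i+(v-\langle a_t,z_i\rangle)\,a_t\quad\text{for all } i\le j .$$
3. Publish $v_t:=v$.

---

We study two firing rules for the levels $j\ge1$.

**Coin rule.** If level $j-1$ fired in this round, level $j$ fires with probability $1/2$. Otherwise it does not fire.

**Test rule.** Level $j$ fires with probability $o_j/(1+o_j)$, where

$$o_j:=\exp\Big(\frac{|\langle a_t,z_j\rangle-v|}{\sigma}-5j\Big) \tag{3}$$

and $v$ is the current reading.

A round needs $J+1$ evaluations of $\mathcal T_t$. It also needs only $O(J)$ vector operations, since the projections can be postponed to the end of the round.

### 3.3 PRIVACY AND UTILITY OF THE CASCADE

**Theorem 3.1** (Privacy)**.** *Assume Conditions 1 and 2.*

*(a) With the coin rule, Algorithm 1 is $\frac{(J+1)s^2}{2\sigma^2}$-zCDP.*

*(b) With the test rule, it is $\big(\alpha,\frac{5\alpha(J+1)s^2}{2\sigma^2}\big)$-RDP for every $1<\alpha\le\frac{\sigma}{2s}$.*

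Appendix A.1 contains the proof. The idea is to fix the transcript and let $\Delta$ be the difference between the two neighboring versions of one copy. A reading leaks in proportion to $\langle a_t,\Delta\rangle^2$. The projection then removes exactly this amount from $\|\Delta\|^2$, and a common non-expansive map cannot restore it. **Up to a constant, each copy costs one Gaussian mechanism, however often it is read.**

A single copy would drift away from $x_t$. The next two theorems show that the higher copies repair this drift while being read geometrically less often.

**Theorem 3.2** (Mean-square Utility)**.** *Under Condition 1, the coin rule with $J=\lceil\log_2k\rceil$ satisfies $\frac1k\sum_t\mathbb E E_t^2\le(J+2)\sigma^2$.*

**Theorem 3.3** (Uniform Utility)**.** *Let $\beta\in(0,1/2]$. Under Condition 1, the test rule with $J=\lceil\ln(2k/\beta)\rceil$ satisfies $\max_t|E_t|\le6J\sigma$ with probability at least $1-\beta$.*

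These are proved in Appendices A.2 and A.3. Choosing $\sigma$ gives the main result.

**Theorem 3.4** (Privacy-utility Tradeoff)**.** *Assume Conditions 1 and 2, and let $\epsilon\in(0,1]$ and $\beta,\vartheta\in(0,1/2]$. Algorithm 1 can be tuned to give any one of the following.*

*(a) $\rho$-zCDP, with root-mean-square error at most $(\lceil\log_2k\rceil+2)\,s/\sqrt{2\rho}$.*

*(b) $(\alpha,\epsilon)$-RDP, with probability at least $1-\beta$ of*

$$\max_t|E_t|=O\Big(s\sqrt{\alpha/\epsilon}\,\ln^{3/2}(k/\beta)+s\alpha\ln(k/\beta)\Big).$$

*(c) $(\epsilon,\vartheta)$-DP, with probability at least $1-\beta$ of $\max_t|E_t|\le s\Lambda_k$, where*

$$1\le\Lambda_k=O\Big(\frac1\epsilon\,\ln\frac k\beta\,\sqrt{\ln\frac1\vartheta\,\ln\frac k{\beta\vartheta}}\Big). \tag{4}$$

The parameter choices are given in Appendix A.4.

### 3.4 OPTIMALITY

**Theorem 3.5** (Lower Bounds)**.** *There are absolute constants $c,C_0>0$ with the following property. Let $\epsilon\le1$ and $k\ge(C_0/\epsilon)^9$, and let a mechanism be $(2,\epsilon)$-RDP on all instances satisfying Conditions 1 and 2.*

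*(a) On some instance its root-mean-square error is at least $cs\,\epsilon^{-1/2}\ln k$.*

*(b) If $\max_t|E_t|\le E$ with probability at least $1-1/k$ on every instance, then $E\ge cs\,\epsilon^{-1/2}\ln^{3/2}k$.*

See Appendix A.5. Part (a) is the known counting bound in Rényi form, and part (b) follows from it by a net argument. **Hence Theorem 3.4(a) is optimal up to constants, and so is Theorem 3.4(b) for every fixed order $\alpha\ge2$ at confidence $1-1/k$.**

PADM also allows Laplace noise, so it is natural to ask for pure privacy. One might also want arbitrary convex objectives as queries. The next proposition, proved in Appendix A.6, shows that Theorem 3.4(a) extends in neither direction.

**Proposition 3.1.** *Let $k\ge8$ and $\epsilon,\rho\le1$. Under $(\epsilon,0)$-DP, the worst-case root-mean-square error is $\Omega(s\sqrt k/\epsilon)$. Under $\rho$-zCDP, if convex $1$-Lipschitz queries are allowed, it is $\Omega(s\sqrt{k/\rho})$.*

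## 4 APPLICATIONS

In each application, the entire published sequence is $(\epsilon,\vartheta)$-DP for every user, and the accuracy claim holds with probability at least $1-\beta$.

**Supervised PADM.** Noise-free PADM iterates $u_t=\mathcal T_{f_t}(u_{t-1})$ in $\mathbb R^m$ for $t\le n$. The operator is non-expansive, and replacing one user changes one operator by at most $C$ (Anonymous, Theorem 3.2 and Condition 2). Querying the $m$ coordinates after each step gives the following.

**Corollary 4.1.** *One can publish $\tilde u_1,\dots,\tilde u_n$ online with $\max_t\|\tilde u_t-u_t\|_\infty\le C\Lambda_{nm}$. If $A$ and $B$ have right inverses $V$ and $U$, then every pair $(V\tilde u_t,\,U(c-\tilde u_t))$ is exactly feasible.*

**Objective curves.** Let $\Phi(x)=\frac1N\sum_{i=1}^N\ell_i(\langle b_i,x\rangle)$, with public vectors $\|b_i\|\le1$ and public $1$-Lipschitz functions $\ell_i$. This covers validation losses of linear and kernel models. Querying the direction of every $b_i$ at every checkpoint gives the following.

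**Corollary 4.2.** *Under Conditions 1 and 2, the values of $\Phi$ at $n$ checkpoints can all be published within $s\Lambda_{nN}$.*

For example, take projected gradient descent on the average of $M$ convex, $L$-Lipschitz, $\gamma$-smooth losses, with steps $\eta_t\le2/\gamma$. It satisfies both conditions with $s=2L\sum_t\eta_t/M$ (cf. Hardt et al., 2016).

**Online joint optimization.** Let $A:\mathcal H\to\mathbb R^m$ be bounded and linear. Assume that $g$ is convex and that $G(x):=\min\{g(y):By=c-Ax\}$ is finite, attained, and $L$-Lipschitz. User $t$ holds a convex $L$-Lipschitz loss $f_t$, which may be chosen in response to earlier outputs.

**Corollary 4.3.** *Fix $R>0$. A one-pass algorithm maintains exactly feasible pairs $(\tilde x_t,\tilde y_t)$, publishes $(A\tilde x_t,\tilde y_t)$ before seeing $f_t$, and guarantees*

$$\sum_{t=1}^n\big[f_t(\tilde x_t)+g(\tilde y_t)-f_t(x)-g(y)\big]\le LR\,m^{1/4}\sqrt{10\,n\Lambda_{nm}}$$

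*for every feasible $(x,y)$ with $\|x\|\le R$.*

The proof is in Appendix A.7. The regret bound of Kairouz et al. (2021), who publish all of $x\in\mathbb R^p$, has $p^{1/4}$ in place of $m^{1/4}$.

## 5 CONCLUSIONS AND FUTURE WORKS

Any non-expansive iteration can be supervised through adaptive linear queries at the cost of a private counter, and this cost is optimal. Nonlinearity, adaptivity, and hidden dimensions do not change the worst-case order of the error.

The result has two limitations. The copies must be held by a trusted party, as the partial sums of the binary tree are, so there is no local privacy guarantee. The query directions are also public. Removing either assumption at the same rate, and treating non-Euclidean updates such as mirror descent, are left open.

# A APPENDIX

## A.1 PROOF OF THEOREM 3.1

The following lemma shows that a discount received only when a test fires pays for both outcomes of the test.

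**Lemma 1.** *Let $\alpha>1$ and $0\le d\le\frac1{2\alpha}$. Let $p,p'\in(0,1)$ have log-odds differing by at most $d$, and put $q=1-p$ and $q'=1-p'$. Then*

$$q^\alpha q'^{\,1-\alpha}+p^\alpha p'^{\,1-\alpha}e^{-2\alpha(\alpha-1)d^2}\le1 .$$

*Proof.* Put $\gamma=\alpha-1$ and $b=2\alpha\gamma d^2$. Write $p'/q'=e^{-h}p/q$ with $|h|\le d$. Then $p'=pe^{-h}/Z$ and $q'=q/Z$, where $Z=q+pe^{-h}$. Using $1+w\le e^w$, the left side equals

$$Z^\gamma\,(q+pe^{\gamma h-b})\le\exp\Big(p\big[\gamma(e^{-h}-1)+e^{\gamma h-b}-1\big]\Big).$$

It therefore suffices to show that $e^{\gamma h-b}\le1+\gamma(1-e^{-h})$.

Since $e^{-h}\le1-h+h^2$ for $|h|\le1$, the right side is at least $1+X$, where $X=\gamma h(1-h)$. We also have

$$\gamma(1+|h|)^2\le\alpha\big(1-\tfrac1\alpha\big)\big(1+\tfrac1{2\alpha}\big)^2\le\alpha .$$

This gives $|X|\le\alpha|h|\le\frac12$ and $X^2\le\alpha\gamma h^2$. Hence

$$\ln(1+X)\ge X-X^2\ge\gamma h-\gamma h^2-\alpha\gamma h^2\ge\gamma h-b. \qquad\square$$

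*Proof of Theorem 3.1.* We prove privacy of the extended transcript, which records every firing decision and every reading. The answers are a function of it.

Fix $\mathcal D\sim\mathcal D'$ and a point in the execution. The transcript up to that point determines all the copies, under either data set. Let $\Delta_j$ be the difference between the two versions of $z_j$. Let $r\ge0$ be $s$ minus the sum of $\sup_x\|\mathcal T_t(x)-\mathcal T_t'(x)\|$ over the maps applied so far. Define

$$W:=\sum_{j=0}^J(\|\Delta_j\|+r)^2 .$$

Initially $W=(J+1)s^2$. It changes in two ways.

- *A map is applied.* By Condition 1, each $\|\Delta_j\|$ grows by at most the amount by which $r$ falls. No term of $W$ increases.
- *Level $j$ fires.* Both executions project onto the same hyperplane. So $\Delta_i$ becomes $\Delta_i-\langle a_t,\Delta_i\rangle a_t$ for each $i\le j$, whatever the reading. No term increases, and term $j$ falls by at least $\langle a_t,\Delta_j\rangle^2$.

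In particular, $\|\Delta_j\|\le s$ throughout.

Let $K=\frac12$ for the coin rule and $K=\frac52$ for the test rule, and put $\kappa=K\alpha(\alpha-1)/\sigma^2$. Let $I=\int(dP)^\alpha(dP')^{1-\alpha}$, where $P,P'$ are the conditional laws of the remaining transcript. We show by backward induction that

$$I\le e^{\kappa W}. \tag{5}$$

At the end of the execution $I=1$, so (5) holds. It extends backward across a map, because $W$ does not increase.

Now consider the decision at level $j$. Put $d=|\langle a_t,\Delta_j\rangle|/\sigma$. Let $p,p'$ be the two firing probabilities, with complements $q,q'$. If the level fires, the two readings are Gaussian with variance $\sigma^2$ and means $d\sigma$ apart. Their Rényi integral is $e^{\alpha(\alpha-1)d^2/2}$, and $W$ falls by at least $d^2\sigma^2$. By the induction hypothesis,

$$I\le e^{\kappa W}\Big[q^\alpha q'^{\,1-\alpha}+p^\alpha p'^{\,1-\alpha}\,e^{-(K-\frac12)\alpha(\alpha-1)d^2}\Big],$$

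where an outcome that is impossible under both laws is omitted.

At level $0$, and under the coin rule, $p=p'$ and the bracket is at most $1$. Under the test rule, the current reading $v$ is common to both executions. By (3), the log-odds then differ by at most $d\le s/\sigma\le\frac1{2\alpha}$, and Lemma 1 bounds the bracket by $1$.

This proves (5). At the start of the execution it gives $D_\alpha\le K\alpha(J+1)s^2/\sigma^2$. $\square$

## A.2 PROOF OF THEOREM 3.2

All second moments in this and the next section are finite. Indeed, a map does not increase $\max_j\|z_j-x_t\|$, and a firing at most doubles it and adds $|\xi|$.

Let $e_{j,t}=\langle a_t,z_j-x_t\rangle$, evaluated just after step 1 of round $t$. Let $\ell_t$ be the highest level that fires in that round. It is independent of the $e_{j,t}$, and $\Pr(\ell_t\ge j)=2^{-j}$.

Lower firings do not move a higher copy. Hence $E_t=e_{\ell_t,t}+\xi$ with a fresh Gaussian $\xi$. Define

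$$M_j=\sum_t\mathbb E\,e_{j,t}^2,\qquad B_j=\sum_t\mathbb E[E_t^2\mid\ell_t\ge j].$$

Then

$$B_J=M_J+k\sigma^2,\qquad B_j=\tfrac12(M_j+k\sigma^2)+\tfrac12B_{j+1}\quad(j<J). \tag{6}$$

The quantity $\|z_j-x_t\|^2$ starts at $0$ and does not increase under a map. In step 2 it changes by $E_t^2-e_{j,t}^2$ if $\ell_t\ge j$, and is otherwise unchanged. Its final value is nonnegative, so $0\le2^{-j}(B_j-M_j)$. Substituting $M_j\le B_j$ into (6) gives

$$B_j\le B_{j+1}+k\sigma^2\qquad(j<J).$$

For the top copy, the expected increase per round is at most $2^{-J}\sigma^2\le\sigma^2/k$. Thus $\mathbb E\,e_{J,t}^2\le\sigma^2$ and $B_J\le2k\sigma^2$. Altogether,

$$\sum_t\mathbb E E_t^2=B_0\le(J+2)k\sigma^2. \qquad\square$$

## A.3 PROOF OF THEOREM 3.3

Let $N_j$ be the expected number of rounds in which level $j$ fires, so that $N_0=k$. We claim that

$$N_j\le N_{j-1}/e\qquad(1\le j\le J). \tag{7}$$

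Fix $j$. In each round, let $\Gamma=\langle a_t,z_j-z_{j-1}\rangle$, evaluated just before the decision at level $j$. Call a firing of level $j$ *large* if $|\Gamma|>2\sigma$, and *small* otherwise.

**Large firings.** The quantity $\|z_j-z_{j-1}\|^2$ starts at $0$ and changes as follows.

- A map, or a firing above level $j$, applies the same non-expansive map to both copies. The quantity does not increase.
- A firing below level $j-1$ moves neither copy.
- A firing of level $j-1$ adds $\xi a_t$ to $z_{j-1}$ and leaves $z_j$ in place. Since $\xi$ is drawn after the decision, the conditional expected increase is $\sigma^2$.
- A firing of level $j$ projects both copies onto one hyperplane with normal $a_t$. The quantity falls by exactly $\Gamma^2$.

The final value is nonnegative. So the expected sum of $\Gamma^2$ over the firings of level $j$ is at most $\sigma^2N_{j-1}$. The expected number of large firings is therefore at most $N_{j-1}/4$.

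**Small firings.** Fix a round and consider two cases.

Suppose level $j-1$ fires. Afterwards $v=\langle a_t,z_{j-1}\rangle$, so $o_j=e^{|\Gamma|/\sigma-5j}$. This is at most $e^{-3}$ when $|\Gamma|\le2\sigma$. The probability that level $j-1$ fires and level $j$ has a small firing is thus at most $e^{-3}\Pr(\text{level }j-1\text{ fires})$.

Suppose level $j-1$ does not fire, which requires $j\ge2$. Condition on the history before its decision. In this case neither $v$ nor any copy changes, so that history determines $o_{j-1}$, $o_j$ and $\Gamma$. If $|\Gamma|\le2\sigma$, then (3) and the triangle inequality give $o_j\le e^{-3}o_{j-1}$. The conditional probability that level $j-1$ does not fire and level $j$ does is then

$$\frac1{1+o_{j-1}}\cdot\frac{o_j}{1+o_j}\le e^{-3}\,\frac{o_{j-1}}{1+o_{j-1}} .$$

Taking expectations, this case also contributes at most $e^{-3}\Pr(\text{level }j-1\text{ fires})$.

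Summing over rounds gives $N_j\le(\frac14+2e^{-3})N_{j-1}\le N_{j-1}/e$, which is (7).

**The error.** By (7), level $J$ ever fires with probability at most $ke^{-J}$. If it never fires, then $z_J=x_t$ in every round, and $v_t$ is the reading that level $J$ tested.

Whenever $|\langle a_t,z_J\rangle-v|>6J\sigma$, we have $o_J>e^J$. Level $J$ then fails to fire with probability at most $e^{-J}$. A union bound over the rounds gives

$$\Pr\big(\max_t|E_t|>6J\sigma\big)\le2ke^{-J}\le\beta. \qquad\square$$

## A.4 PROOF OF THEOREM 3.4

For (a), use the coin rule with $\sigma^2=(J+1)s^2/(2\rho)$, and apply Theorems 3.1(a) and 3.2.

For (b), use the test rule with

$$\sigma=s\max\Big\{2\alpha,\ \sqrt{5\alpha(J+1)/(2\epsilon)}\Big\},$$

and apply Theorems 3.1(b) and 3.3.

For (c), apply (b) with $\epsilon/2$ in place of $\epsilon$ and $\alpha=1+2\ln(1/\vartheta)/\epsilon$. The conversion in Section 2.1 gives $(\epsilon,\vartheta)$-DP, and $\Lambda_k:=6J\sigma/s$ satisfies (4). $\square$

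## A.5 PROOF OF THEOREM 3.5

We first prove the counting bound in the form we need.

**Lemma 2.** *For $\theta\in\{0,\dots,n\}^{n\times p}$, let $S_t(\theta)\in\mathbb R^p$ be the sum of its first $t$ rows. Let $Y=(Y_1,\dots,Y_n)$ be $(2,\epsilon)$-RDP with respect to a unit change of one entry, where $\epsilon\le1$ and $n\ge p/\epsilon$. If $\mathbb E_\theta\sum_t\|Y_t-S_t(\theta)\|^2\le nR^2$ for every $\theta$, then*

$$R\ge\frac{\ln n-1}{4\pi}\sqrt{p/\epsilon}.$$

*Proof.* Let $M_{it}=1/(t-i)$ for $t\ne i$, and $M_{ii}=0$. Hilbert's inequality states that $M$ has operator norm at most $\pi$ (Hardy et al., 1952). For an entry $(i,l)$, define

$$Z_\theta=\sum_tM_{it}\big(Y_{t,l}-S_{t,l}(\theta)\big),\qquad b(\theta)=\mathbb E_\theta Z_\theta,\qquad Q_{il}(\theta)=\mathbb E_\theta Z_\theta^2 .$$

Then $\sum_{i,l}Q_{il}(\theta)\le\pi^2nR^2$, and so $|b(\theta)|\le\pi R\sqrt n$.

Let $\theta'$ be $\theta$ with entry $(i,l)$ increased by one. Then $Z_\theta=Z_{\theta'}+H_{n-i}$, where $H_j$ is the $j$-th harmonic number. The $\chi^2$ divergence between the two output laws is at most $e^\epsilon-1\le2\epsilon$. By Cauchy–Schwarz,

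$$H_{n-i}+b(\theta')-b(\theta)=\mathbb E_{\theta'}Z_\theta-\mathbb E_\theta Z_\theta\le\sqrt{2\epsilon\,Q_{il}(\theta)} .$$

Average this over all $\theta$ with $\theta_{il}<n$. The differences of $b$ telescope, so their average is at least $-2\pi R/\sqrt n$. These $\theta$ make up at least half of all arrays. The right side therefore averages to at most $2\sqrt{\epsilon\bar Q_{il}}$, where $\bar Q_{il}$ is the mean of $Q_{il}$ over all arrays.

Now average over $(i,l)$. Since $\frac1n\sum_iH_{n-i}=H_n-1\ge\ln n-1$, we obtain

$$\ln n-1\le\frac{2\pi R}{\sqrt n}+2\pi R\sqrt{\epsilon/p}\le4\pi R\sqrt{\epsilon/p}. \qquad\square$$

*Proof of Theorem 3.5.* Rescale so that $s=1$. Let $\theta_{il}$ be the sum of the private bits of a separate group of $n$ users. Start from $x_0=0$, and let the $i$-th update translate $\mathbb R^p$ by row $i$ of $\theta$. Conditions 1 and 2 hold. Part (a) is Lemma 2 with $p=1$ and $n=k$.

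For (b), take $n=\lfloor k^{1/8}\rfloor$ and $p=\lfloor\log_5\sqrt k\rfloor$. If $C_0$ is large, then $p\ge1$ and $n\ge p/\epsilon$. After each update, query a $\frac12$-net of the unit sphere with at most $5^p\le\sqrt k$ points. This uses at most $k$ queries.

Let $Y_t$ be a point of $[0,n^2]^p$ that agrees within $E$ with all the answers after update $t$, or $0$ if there is none. When all answers are accurate, $Y_t-S_t$ has inner product at most $2E$ with every net point, so $\|Y_t-S_t\|\le4E$. In every case, $\|Y_t-S_t\|^2\le pn^4$.

Since $pn^4/k\le1$, Lemma 2 applies with $R^2=16E^2+1$. It gives $R=\Omega(\epsilon^{-1/2}\ln^{3/2}k)$, and the claim follows for large $C_0$. $\square$

## A.6 PROOF OF PROPOSITION 3.1

Each user holds a vector of norm at most $s/2$. Start from $x_0=0$, let $\mathcal T_1$ add the sum of these vectors, and let all later maps be the identity.

Draw $\omega$ uniformly from $\{\pm1\}^k$, and give each of $N$ users the vector $\frac s2b_\omega$, where $\|b_\omega\|=1$. Compare with the all-zero data set. By Section 2.1, the mutual information between $\omega$ and the answers is at most $N\epsilon$ under pure privacy and at most $N^2\rho$ under zCDP. Take $N=\lfloor k/(8\epsilon)\rfloor$ or $N=\lfloor\sqrt{k/(8\rho)}\rfloor$ respectively, so that it is at most $k/8$.

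The bits $\omega_t$ are independent, so their individual mutual informations $I_t$ with the answers sum to at most $k/8$. By Pinsker's inequality, a guess of $\omega_t$ is correct with probability at most $\frac12+\sqrt{I_t/2}$. Any guessing rule therefore errs on at least $k/4$ bits in expectation.

For pure privacy, take $b_\omega=\omega/\sqrt k$ and query the $k$ coordinates. An answer with the wrong sign has error at least $Ns/(2\sqrt k)$.

For convex queries, let the $b_\omega$ be the standard basis of $\mathbb R^{2^k}$. Query $x\mapsto\max\{x_{\omega'}:\omega'_t=1\}$ in round $t$. Its value is $Ns/2$ if $\omega_t=1$, and $0$ otherwise. An answer on the wrong side of $Ns/4$ has error at least $Ns/4$.

Substituting the values of $N$ gives both bounds. $\square$

## A.7 PROOF OF COROLLARY 4.3

Starting from $\hat x_0=0$, consider the noise-free iteration

$$x_t=\operatorname{prox}_{\eta G}(\hat x_{t-1}),\qquad\hat x_t=\operatorname{prox}_{\eta f_t}(x_t).$$

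Both maps are non-expansive, and the second moves every point by at most $\eta L$. Condition 2 therefore holds with $s=2\eta L$.

At each $x_t$, use Theorem 3.4(c) to query an orthonormal basis of $(\ker A)^\perp$. Let $\tilde x_t$ be $x_t$ with these coordinates replaced by the answers, and let $\tilde y_t$ attain $G(\tilde x_t)$. This pair is exactly feasible. Both $A\tilde x_t$ and $\tilde y_t$ can be computed from the answers alone, which proves privacy.

With probability at least $1-\beta$, we have $\|\tilde x_t-x_t\|\le2\eta L\sqrt m\,\Lambda_{nm}$ for all $t$. For every $x$, the proximal inequalities give

$$G(x_t)-G(x)\le\frac{\|\hat x_{t-1}-x\|^2-\|x_t-x\|^2}{2\eta},$$

$$f_t(x_t)-f_t(x)\le\frac{\|x_t-x\|^2-\|\hat x_t-x\|^2}{2\eta}+\eta L^2 .$$

Sum these over $t$. The function $f_t+G$ is $2L$-Lipschitz, and $G(x)\le g(y)$ for every feasible $(x,y)$. The regret is therefore at most

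$$\frac{R^2}{2\eta}+n\eta L^2\big(1+4\sqrt m\,\Lambda_{nm}\big)\le\frac{R^2}{2\eta}+5n\eta L^2\sqrt m\,\Lambda_{nm}.$$

Minimizing over $\eta$ gives the stated bound. $\square$
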